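# Sharp local convergence orders of Newton's method for the shifted barrier KKT conditions with dependent constraint gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shifts in the shifted barrier KKT conditions keep the Newton matrix nonsingular when constraint gradients are dependent. We ask how fast the primal-dual method of Yabe and Yamashita can then converge. We assume Lipschitz second derivatives, strict complementarity and a nonsingular reduced Hessian at a central multiplier, but no constraint qualification. If there are no inequalities, we also assume a nonzero objective gradient. We give a parameter rule for which the KKT residual converges with q-order $\sqrt2$ from every nearby interior point, and one for which it converges q-quadratically if the equality gradients are independent.

We then show that $\sqrt2$ is optimal among rules that specify the shift only up to a constant factor and keep the iterates near the solution. This holds on an open class of equality constrained problems of corank one. It also holds for almost every such problem with a nontrivial positive definite reduced Hessian, provided that the shift dominates the squared residual.

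*AMS Mathematics Subject Classification.* 90C30, 90C51, 65K05.

*Key words and phrases.* Degenerate constraints, primal-dual interior point method, quadratic penalty, order of convergence.

## §1. Introduction

We study the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\quad h(x)\ge0, \tag{1.1}$$

with twice continuously differentiable $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $h:\mathbf R^n\to\mathbf R^l$. Let $A(x)$ and $B(x)$ be the Jacobians of $g$ and $h$. With multipliers $y,z$ and slacks $s$, put $w=(x,y,z,s)$ and $L(w)=f(x)-y^Tg(x)-z^Th(x)$. Define

$$r_0(w)=\begin{pmatrix}\nabla_xL(w)\\ g(x)\\ h(x)-s\\ SZe\end{pmatrix},\qquad r_2(w;\mu,\sigma,\rho)=\begin{pmatrix}\nabla_xL(w)\\ g(x)+\sigma y\\ h(x)-s+\rho z\\ SZe-\mu e\end{pmatrix},$$

where $S=\operatorname{diag}(s)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^T$. The KKT conditions are $r_0(w)=0$ with $s,z\ge0$. The *shifted barrier KKT conditions* are $r_2=0$ with $s,z>0$. They describe the stationary points of the quadratic barrier penalty function [4, 5].

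Yabe and Yamashita [17] take one Newton step on $r_2=0$ for each value of the parameters. They motivate the shifts $\sigma$ and $\rho$ by the fact that the Newton matrix stays nonsingular when $A$ or $B$ loses rank. Their quadratic convergence theorem, however, assumes linearly independent active gradients, and uses shifts of size $O(\|r_0\|^2)$. This leaves the following question.

*When the gradients really are dependent, what is the best order of convergence that a choice of the parameters can guarantee?*

Fast convergence of quadratic penalty methods at regular solutions goes back to Gould [6]. The work closest to ours is that of Armand, Benoist, Omheni and Pateloup [1]. They prove superlinear convergence of a primal-dual quadratic penalty method under the standard assumptions, and give numerical evidence for rank-deficient problems.

Unshifted interior point methods have been analyzed with dependent constraints in [10, 14, 18], under a Slater or Mangasarian–Fromovitz condition or a bound on the multiplier iterates. If $\sigma y$ is replaced by $\sigma(y-y_k)$, one obtains stabilized SQP, which is quadratically convergent without a constraint qualification [15, 7, 3, 8, 16]; see [2, 13] for related regularized methods. The well-known slow convergence of unstabilized Newton methods is caused by critical multipliers [9]. The obstruction found here occurs at a noncritical multiplier. We know of no earlier determination of the optimal order for the shifted system.

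Write $R_k=\|r_0(w_k)\|$. Under assumptions (A1)–(A4) of Section 2, which contain no constraint qualification, we prove the following.

1. With $\mu_k=\sigma_k=\rho_k\asymp R_k^{\sqrt2}$, the unmodified method takes unit steps from every nearby interior point, and $R_{k+1}\asymp R_k^{\sqrt2}$. If the equality gradients are independent, exponent 2 with a large constant gives q-quadratic convergence, however degenerate the inequalities are (Theorem 1).
2. Shifts $\asymp R_k^p$ with $\sqrt2<p<2$ guarantee the smaller r-order $(1+\sqrt{9-4p})/2$. For typical equality constrained problems of corank one satisfying the second order sufficient condition, this is the exact order from an open set of starting points (Theorems 1 and 2).
3. Consider any rule that fixes $\sigma_k$ up to a constant factor and keeps the iterates near the solution. On an open class of these corank one problems, it cannot guarantee an r-order above $\sqrt2$ (Theorem 3). The same holds for almost all of them if $R_k^2/\sigma_k$ is small and tends to zero (Theorem 4).

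The value $\sqrt2$ has a simple heuristic explanation. The shift causes an error $R_{k+1}\gtrsim\sigma_k$. It also moves the multiplier by about $R_k^2/\sigma_k$ along the null space of $A^T$. The residual does not see this displacement, but the next Hessian does. Hence $R_{k+2}\gtrsim R_{k+1}R_k^2/\sigma_k\gtrsim R_k^2$, whatever $\sigma_k$ is. The difficulty in the lower bounds is to exclude cancellations.

Section 2 states the algorithm and the assumptions, and Section 3 estimates one step. Sections 4, 5 and 6 prove the three groups of results, and Section 7 discusses their scope.

Norms are Euclidean, and $a\asymp b$ means $a=O(b)$ and $b=O(a)$. The r-order of a positive null sequence $\{a_k\}$ is $\liminf_k|\log a_k|^{1/k}$. It is at least $p$ whenever $a_{k+1}=O(a_k^p)$. A point with $s,z>0$ is called interior.

## §2. Algorithm and assumptions

We consider the method of [17] with the exact Hessian.

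**Algorithm IP.** Start from an interior point $w_0$. For $k=0,1,\dots$:

**(1)** Select $\mu_k,\sigma_k,\rho_k>0$ and $\gamma_k\in(0,1)$.

**(2)** Compute $\Delta w_k$ from

$$\begin{pmatrix}\nabla_x^2L(w_k)&-A(x_k)^T&-B(x_k)^T&0\\ A(x_k)&\sigma_kI&0&0\\ B(x_k)&0&\rho_kI&-I\\ 0&0&S_k&Z_k\end{pmatrix}\Delta w_k=-r_2(w_k;\mu_k,\sigma_k,\rho_k). \tag{2.1}$$

**(3)** Let $\alpha_k$ be the largest $\alpha\le1$ with $(s_k,z_k)+\alpha(\Delta s_k,\Delta z_k)\ge(1-\gamma_k)(s_k,z_k)$.

**(4)** Set $w_{k+1}=w_k+\alpha_k\Delta w_k$.

Fix a KKT point $w^*$. Let $\mathcal I$ and $\mathcal J$ index the active and inactive inequalities. Put $\lambda=(y,z_{\mathcal I})$ and $\hat g=(g,h_{\mathcal I})$, and let $C(x)$ be the Jacobian of $\hat g$. We write

$$A_*=A(x^*),\quad C_*=C(x^*),\quad T=\ker C_*,\quad H=\nabla_x^2L(w^*),\quad \xi=x-x^*,\quad R=\|r_0(w)\|.$$

Let $P$ and $P_0$ be the orthogonal projectors onto $\ker C_*^T$ and $\ker A_*^T$. Finally, let

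$$\phi(\lambda)=\tfrac12\|\lambda\|^2-\sum_{i\in\mathcal I}\log z_i .$$

Our assumptions are as follows.

**(A1)** The second derivatives of $f,g,h$ differ from their values at $x^*$ by $O(\|\xi\|)$. If $l=0$, then $\nabla f(x^*)\ne0$.

**(A2)** $z_i^*>0$ for all $i\in\mathcal I$.

**(A3)** If $v\in T$ and $Hv\perp T$, then $v=0$.

**(A4)** $P\nabla\phi(\lambda^*)=0$.

Assumption (A3) follows from the second order sufficient condition. Assumption (A4) says that $\lambda^*$ is the *central multiplier*, the minimizer of $\phi$ among the strictly complementary multipliers. This minimizer exists and is unique as soon as one such multiplier exists, even if the multiplier set is unbounded. For $l=0$ it is the least-norm multiplier. With independent active gradients, $P=0$ and (A4) is automatic.

We will sometimes add the condition

$$A_*^Tv=0\quad\Longrightarrow\quad\sum_iv_i\nabla^2g_i(x^*)=0. \tag{2.2}$$

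It holds if the equality gradients are independent or if $g$ is affine, and it places no restriction on $h$.

## §3. Basic properties

In this section (A1)–(A4) hold, and constants depend only on the problem. The first lemma contains the known error bound at a noncritical multiplier (see [8]).

**Lemma 1.** (a) *For all $v$ and $\eta$,*
$$\|v\|+\|(I-P)\eta\|=O(\|Hv-C_*^T\eta\|+\|C_*v\|).$$

(b) *For $w$ near $w^*$,*
$$R\asymp\|\xi\|+\|(I-P)(\lambda-\lambda^*)\|+\|z_{\mathcal J}\|+\|s-s^*\|.$$

*Proof.* By (A3), the linear map $(v,\eta)\mapsto(Hv-C_*^T\eta,\,C_*v)$ has kernel $\{0\}\times\ker C_*^T$. This gives (a).

By (A2), $s_{\mathcal I}$ and $z_{\mathcal J}$ are $O(R)$, and hence so is $\hat g(x)$. Thus $C_*\xi$ and $H\xi-C_*^T(\lambda-\lambda^*)$ are $O(R+\|w-w^*\|\|\xi\|)$. Part (a) bounds the first two terms in (b) by $O(R)$. Also $s-s^*=h(x)-h(x^*)+O(R)=O(R)$.

Conversely, $r_0$ is locally Lipschitz, and it vanishes at the point with components $x^*$, $s^*$, $\lambda^*+P(\lambda-\lambda^*)$ and $z_{\mathcal J}=0$. □

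Stewart [11] and Todd [12] proved that, for a matrix $V$ of full column rank, $(V^TDV)^{-1}V^TD$ is bounded uniformly over positive definite diagonal $D$. We need the following consequence.

**Lemma 2.** *For $\eta\in\ker C_*^T$ and positive definite diagonal $D$, we have $\|D\eta\|=O(\|PD\eta\|)$, uniformly in $D$.*

*Proof.* Let the columns of $V$ be an orthonormal basis of $\ker C_*^T$. Then $D\eta=DV(V^TDV)^{-1}V^TD\eta$ and $\|V^TD\eta\|=\|PD\eta\|$. □

The next lemma shows that one step makes the complementarity products nearly equal, however unbalanced they were before.

**Lemma 3.** *There is $\bar\omega>0$ with the following property. Let $w$ be interior, let $0<\mu=\sigma=\rho\le R$, and suppose that*
$$\omega:=\|w-w^*\|+R^2/\mu\le\bar\omega .$$
*Then the matrix in (2.1) is nonsingular. The point $w^+=w+\Delta w$ and its residual $R^+$ satisfy*

$$\|\Delta w\|=O(\omega),\qquad \|\Delta w\|=O(R+\|\Delta z_{\mathcal I}\|+\|P_0\Delta y\|), \tag{3.1}$$

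$$s_i|\Delta z_i|=O(\mu\omega)\ \ (i\in\mathcal I),\qquad s_i^+z_i^+=\mu(1+O(\omega))\ \ (1\le i\le l), \tag{3.2}$$

$$\|P_0y^+\|=O(R^2/\mu), \tag{3.3}$$

$$\mu=O(R^+),\qquad R^+=O(\mu+R\|\Delta z_{\mathcal I}\|+R\|P_0\Delta y\|). \tag{3.4}$$

*If $1-\gamma\le\mu/(2R)$, the step size is one. Under (2.2), the bound in (3.3) improves to $O(R^3/\mu)$, and the last term in (3.4) can be omitted.*

*Proof.* Note that $R\le\omega$ and $R^2\le\omega\mu$. Eliminating $\Delta s_{\mathcal I}$ from (2.1) gives

$$C(x)\Delta x+D\Delta\lambda=-\hat g(x)-\mu\nabla\phi(\lambda),\qquad D=\operatorname{diag}(\mu I,\ \mu I+Z_{\mathcal I}^{-1}S_{\mathcal I}). \tag{3.5}$$

The diagonal entries of $D$ are at least $\mu$ and are $O(R)$. Put $\eta=P\Delta\lambda$ and $a=\|\Delta x\|+\|(I-P)\Delta\lambda\|$.

The rows of the inactive constraints give $\Delta z_{\mathcal J}=O(R+Ra)$ and $\Delta s_{\mathcal J}=O(R+a)$. Since $C(x)-C_*=O(R)$, the first row of (2.1) and (3.5) show that $H\Delta x-C_*^T\Delta\lambda$ and $C_*\Delta x$ are $O(R+\omega a+R\|\eta\|)$. For small $\bar\omega$, Lemma 1(a) yields
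$$a=O(R+R\|\eta\|).$$

Now multiply (3.5) by $P$. We have $PC(x)=O(R)$, $P\hat g(x)=O(R^2)$ and, by (A4), $P\nabla\phi(\lambda)=O(\omega)$. Lemma 2 gives
$$\mu\|\eta\|\le\|D\eta\|=O(Ra+R^2+\mu\omega)=O(\mu\omega\|\eta\|+\mu\omega).$$
Consequently
$$\eta=O(\omega),\qquad a=O(R),\qquad D\Delta\lambda=O(\mu\omega).$$

For the homogeneous system, the same estimates read $\Delta z_{\mathcal J}=O(Ra)$, $a=O(R\|\eta\|)$ and $\|\eta\|=O(\omega\|\eta\|)$. They force $\Delta w=0$, so the matrix is nonsingular.

The bound on $D\Delta\lambda$ contains the first part of (3.2). The last row of (2.1) now gives
$$z_is_i^+=\mu-s_i\Delta z_i=\mu(1+O(\omega))\quad(i\in\mathcal I),$$
$$s_jz_j^+=\mu-z_j\Delta s_j=\mu(1+O(\omega))\quad(j\in\mathcal J).$$
This proves the rest of (3.2) and shows that $\Delta s=O(R)$.

Since each product $s_iz_i$ is at most $R$, the ratios $s_i^+/s_i$ for $i\in\mathcal I$ and $z_j^+/z_j$ for $j\in\mathcal J$ are at least $\mu/(2R)$. The remaining ratios are $1+O(\omega)$. This proves the assertion about the step size.

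From $C_*^T\Delta\lambda=O(R)$ we get $(I-P_0)\Delta y=O(R+\|\Delta z_{\mathcal I}\|)$, and (3.1) follows. Multiplying $\mu y^+=-g(x)-A(x)\Delta x$ by $P_0$ gives (3.3).

Taylor expansion and (2.1) give
$$\nabla_xL(w^+)=-(A(x^+)-A(x))^T\Delta y-(B(x^+)-B(x))^T\Delta z+O(R^2),$$
$$g(x^+)=-\mu y^++O(R^2),\qquad h(x^+)-s^+=-\mu z^++O(R^2).$$
With (3.2), these prove the upper bound on $R^+$. The bound $\mu=O(R^+)$ follows from (3.2) if $l\ge1$. If $l=0$, it follows from the formula for $g(x^+)$, because $y^*\ne0$.

Finally, (2.2) implies that $P_0g(x)=O(R^3)$ and that $P_0A(x)$ and $P_0A(x^+)$ are $O(R^2)$. This gives the two improvements. □

## §4. Local convergence without a constraint qualification

For $\kappa>0$, $\Gamma>1$ and $1<p\le2$, consider the rule

$$\kappa R_k^p\le\mu_k=\sigma_k=\rho_k\le\Gamma\kappa R_k^p,\qquad 0<1-\gamma_k\le\frac{\mu_k}{2R_k}. \tag{4.1}$$

Define
$$\hat p=\frac{1+\sqrt{9-4p}}2,\qquad\text{so that}\qquad \hat p(\hat p-1)=2-p.$$
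For $\sqrt2<p<2$ we have $1<\hat p<\sqrt2$.

**Theorem 1.** *Assume (A1)–(A4), and use (4.1) with $1<p<2$. Let $\mathcal U$ be a neighborhood of $w^*$. For every interior $w_0$ close enough to $w^*$ with $R_0>0$, Algorithm IP is well defined, takes unit steps and stays in $\mathcal U$. It converges to a KKT point with primal part $x^*$. Moreover:*

(a) *If $p\le\sqrt2$, then $R_{k+1}\asymp R_k^p$.*

(b) *If $p>\sqrt2$, then $\{R_k\}$ has r-order at least $\hat p$.*

(c) *If (2.2) holds, then $R_{k+1}\asymp R_k^p$ for every $p$. In this case $p=2$ is also allowed, provided that $\kappa$ is sufficiently large (depending on $\mathcal U$).*

*Proof.* Put
$$\omega_k=\|w_k-w^*\|+R_k^2/\mu_k,\qquad\theta_k=R_{k+1}/R_k,\qquad t_k=\|\Delta w_k\|+\theta_k.$$
Let $\tau_k=\mu_k/R_k+R_k^2/\mu_k$ in general, and $\tau_k=\mu_k/R_k$ in case (c).

Suppose that $\omega_j,\tau_j\le\bar\omega\le1$ for $j\le k$. Then Lemma 3 applies to these steps, and $P_0y_{j+1}=O(\tau_j)$ in both cases. For $j\ge1$, (3.2) at step $j-1$ bounds the active slacks below by a multiple of $\mu_{j-1}$. Using (3.2) again at step $j$, we get

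$$\|(\Delta z_j)_{\mathcal I}\|=O(\bar\omega\mu_j/\mu_{j-1})=O(\bar\omega\theta_{j-1}^p). \tag{4.2}$$

Hence, for a constant $K$ independent of $\kappa$ and $\bar\omega$,
$$t_j\le K(\tau_j+\omega_j)\quad(j\ge0),\qquad t_j\le K(\tau_j+\tau_{j-1}+\bar\omega\theta_{j-1}^p)\quad(j\ge1).$$

Decrease $\bar\omega$ so that $K\bar\omega\le1/4$ and the closed ball of radius $\bar\omega$ about $w^*$ lies in $\mathcal U$. The first inequality gives $\theta_j\le1/2$. Thus $\sum_{j\le k+1}\tau_j\le\bar\tau$, where $\bar\tau$ is independent of $k$ and tends to zero with $R_0$. Summing the second inequality gives
$$\sum_{j\le k}t_j\le2K\omega_0+4K\bar\tau.$$
Therefore
$$\omega_{k+1}\le(1+2K)\bigl(\|w_0-w^*\|+R_0^{2-p}/\kappa\bigr)+4K\bar\tau.$$
Both this bound and $\bar\tau$ are at most $\bar\omega$ if $w_0$ is close to $w^*$ and, when $p=2$, $\kappa$ is large. This closes the induction. Since $\sum t_j<\infty$, the iterates converge and $\theta_k\to0$. The limit has primal part $x^*$ by Lemma 1(b).

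To prove (a) and (c), put $\varrho_k=R_{k+1}/\mu_k$. It is bounded away from zero by (3.4). By (3.4) and (4.2), with $K$ chosen large enough at the outset,
$$\varrho_k\le K+\tfrac14\varrho_{k-1}+K\,\frac{R_k}{\mu_k}\,\|P_0\Delta y_k\|.$$
Under (2.2) the last term is absent. In general, (3.3) and $R_{k-1}^p=O(R_k)$ give
$$\|P_0\Delta y_k\|=O(R_{k-1}^{2-p})=O\bigl(R_k^{(2-p)/p}\bigr).$$
The last term is therefore bounded if $(2-p)/p\ge p-1$, that is, if $p\le\sqrt2$. In both cases $\{\varrho_k\}$ is bounded.

For (b), the same estimates give
$$\theta_k\le K'\bigl(R_k^{p-1}+\theta_{k-1}^p+R_{k-1}^{2-p}\bigr).$$
Take a small $c>0$ and an index $k_0$ with $R_{k_0}\le c^2$ and $\theta_{k_0}\le c^{\hat p-1}$. Put $b_{k_0}=c$ and $b_{k+1}=b_k^{\hat p}$. If $R_{k-1}\le cb_{k-1}$ and $\theta_{k-1}\le b_{k-1}^{\hat p-1}$, then $R_k\le cb_k$ and
$$\theta_k\le K'\bigl(c^{p-1}b_k^{p-1}+b_k^{(\hat p-1)p/\hat p}+c^{2-p}b_k^{\hat p-1}\bigr)\le b_k^{\hat p-1},$$
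because $p>\hat p$ and $c$ is small. Hence $R_k\le cb_k$ for all $k\ge k_0$. □

For $p=\sqrt2$, part (a) gives $R_{k+2}\asymp R_k^2$. For $p=2$, rule (4.1) is one of the rules allowed in [17, Theorem 1].

## §5. The exact order for smaller shifts

From now on we consider the simplest loss of rank.

**(A5)** $l=0$, $\operatorname{rank}A_*=m-1$, $T\ne\{0\}$, and $H$ is positive definite on $T$.

Then $w=(x,y)$, every step size is one, and $\sigma_k$ is the only parameter. Let the unit vector $\nu$ span $\ker A_*^T$. By (A1) and (A4), $y^*\ne0$ and $\nu^Ty^*=0$. Put
$$u=\nu^Ty,\qquad Q=\sum_i\nu_i\nabla^2g_i(x^*),\qquad q(v)=v^TQv.$$
Define a vector $d$ and a linear map $M:\mathbf R^n\to T$ by
$$A_*d=-y^*,\qquad Hd\perp T,\qquad HMv-Qv\perp T\quad(v\in\mathbf R^n).$$

On $T$, the map $M$ is self-adjoint for the inner product given by $H$. So $T$ has an $H$-orthonormal basis $v_1,\dots,v_{n_T}$ with
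$$Mv_i=\beta_iv_i,\qquad v_i^TQv_j=\beta_i\delta_{ij}.$$

For a point $w$ and a shift $\sigma>0$, set
$$F=\sigma d+\Bigl(\frac{q(\xi)}{2\sigma}-u\Bigr)M\xi,\qquad U=\frac{|q(\xi)|}\sigma+|u|,\qquad E=\sigma+U\|\xi\|.$$
We call a Newton step from $w$ to $w^+$ *$\omega$-small* if $\|w-w^*\|$, $\|w^+-w^*\|$ and $R^2/\sigma$ are all at most $\omega$.

**Lemma 4.** *Assume (A1), (A4) and (A5). If a Newton step with any $\sigma>0$ joins two points sufficiently close to $w^*$, then*

$$R^+=O(\sigma+|\Delta u|\|\xi\|+R^2), \tag{5.1}$$

$$\sigma u^+=\tfrac12q(\xi)+O(\|\xi\|^3+\|\xi\|\|\xi^+\|). \tag{5.2}$$

*If the step is $\omega$-small and $\omega$ is sufficiently small, then*

$$R^+=O(E),\qquad \xi^+=F+O(\omega E). \tag{5.3}$$

*Proof.* Let $\delta$ be the larger of the two distances to $w^*$. By Taylor expansion,
$$\nabla_xL(w)-\nabla_x^2L(w)\xi=-A_*^T(y-y^*)+O(R^2).$$
Also $\Delta y=\Delta u\,\nu+O(R+R^+)$ by Lemma 1(b), and $(A(x)-A_*)^T\nu=Q\xi+O(R^2)$. The first row of (2.1) thus becomes
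$$H\xi^+-A_*^T(y^+-y^*)=\Delta u\,Q\xi+O(R^2+\delta R^+).$$

The second row is $A(x)\xi^++\sigma y^+=A(x)\xi-g(x)$. The $i$th entry of its right side is $\frac12\xi^T\nabla^2g_i(x^*)\xi+O(\|\xi\|^3)$. Multiplication by $\nu^T$ gives (5.2). The same row gives
$$A_*\xi^+=-\sigma y^*+O(R^2+\delta R^++\delta\sigma).$$

Lemma 1 now yields (5.1). Applying Lemma 1(a) to $\xi^+-\sigma d-\Delta u\,M\xi$, we obtain
$$\xi^+=\sigma d+\Delta u\,M\xi+O(R^2+\delta R^++\delta\sigma).$$

For an $\omega$-small step, $R^2\le\omega\sigma$, and (5.2) gives
$$\Bigl|\Delta u-\frac{q(\xi)}{2\sigma}+u\Bigr|\,\|\xi\|=O(\omega\sigma+\omega R^+).$$
Substituting this into (5.1) and into the formula for $\xi^+$ proves (5.3). □

**Theorem 2.** *Assume (A1), (A4) and (A5), and suppose that $q$ is not identically zero on $T$. Use (4.1) with $\sqrt2<p<2$. Every neighborhood of $w^*$ contains a nonempty open set of starting points from which $w_k\to w^*$ and*
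$$R_{k+1}\asymp R_k^{\hat p},\qquad \|\xi_k\|\asymp R_k,$$
*for every choice of shifts allowed by (4.1).*

*Proof.* Let $\beta\ne0$ be an eigenvalue of $M$ on $T$ of largest modulus, with unit eigenvector $v$. Then $q(v)\ne0$, and the powers of $M/\beta$ are bounded. Choose $\eta\in(0,1/2)$ so that $|q|\ge|q(v)|/2$ within distance $\eta$ of $v$.

For small $t_0>0$, take any $w_0$ at distance less than $t_0^2$ from
$$(x^*+t_0v,\ y^*+t_0^{\hat p-1}\nu).$$
Theorem 1 applies to it. Put $t_{k+1}=-\beta u_kt_k$ and $\ell_k=\log(|u_k|/|t_k|^{\hat p-1})$. We prove by induction that

$$\|\xi_k/t_k-v\|\le\eta,\qquad R_k\le K_1|t_k|,\qquad|\ell_k|\le K_2. \tag{5.4}$$

The constants are chosen in the order $K_1$, $K_2$, $t_0$. The claim holds for $k=0$ if $K_1$ and $K_2$ are large and $t_0$ is small.

Suppose that (5.4) holds up to $k$. Then $R_k\asymp|t_k|$ and $|u_k|\asymp|t_k|^{\hat p-1}$, and $|t_{j+1}|\le|t_j|/2$ for $j\le k$. Put
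$$\epsilon_k=|t_k|^{\min\{p-\hat p,\ (\hat p-1)^2\}}.$$
Since $2-p-(\hat p-1)=(\hat p-1)^2$, the three quantities
$$|u_k|,\qquad \frac{\sigma_k}{|u_kt_k|},\qquad \frac{R_k^2}{\sigma_k|u_k|}$$
are $O(\epsilon_k)$. By (3.1), the step is $O(\epsilon_k)$-small. Moreover $E\le2|u_kt_k|$ and $F=-u_k\bigl(M\xi_k+O(\epsilon_k|t_k|)\bigr)$.

By (5.3), $R_{k+1}\le K_1|t_{k+1}|$ if $K_1$ is large relative to the constant in Lemma 4. Also
$$\xi_{k+1}/t_{k+1}=(M/\beta)\,\xi_k/t_k+O(\epsilon_k).$$
The powers of $M/\beta$ are bounded and fix $v$, and $\sum_{j\le k}\epsilon_j=O(\epsilon_0)$. Hence the first inequality in (5.4) persists.

Finally, (5.2) gives $|u_{k+1}|\asymp|t_k|^{2-p}$, with constants independent of $K_2$ once $t_0$ is small. Using $2-p=\hat p(\hat p-1)$, we get
$$\ell_{k+1}=-(\hat p-1)\ell_k+O(1),$$
with the same independence. Since $\hat p-1<1/2$, the third inequality persists for large $K_2$.

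Thus $R_{k+1}\asymp|t_{k+1}|\asymp|t_k|^{\hat p}\asymp R_k^{\hat p}$, and $u_k\to0$. □

On these problems, the order guaranteed by (4.1) is therefore exactly $\min\{p,\hat p\}$. It is largest at $p=\sqrt2$ and tends to 1 as $p\to2$.

## §6. Optimality of the order $\sqrt2$

A *parameter rule* assigns a number $\bar\sigma_k>0$ to each history $(w_0,\sigma_0,\dots,\sigma_{k-1},w_k)$. No continuity or computability is required, and the rule may use full knowledge of the problem and its solution.

Fix a tolerance $\Gamma>1$, which may be arbitrarily close to 1. A run of Algorithm IP is *admissible* if
$$\bar\sigma_k\le\sigma_k\le\Gamma\bar\sigma_k\qquad\text{for all }k.$$
It stops if the Newton matrix is singular. A convergence theorem that specifies the shifts by their order of magnitude, as in [17] or Theorem 1, is a statement about all admissible runs of such a rule.

Throughout this section (A1), (A4) and (A5) hold, and constants may depend on $\Gamma$. We first show that most admissible shifts cause no cancellation.

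**Lemma 5.** *For each $\vartheta\in(0,1)$ there is $c>0$ with the following property. For every quadratic form $\pi$, every $w$ and every $\bar\sigma>0$,*
$$|\pi(F)|\ge c\bigl(\sigma^2|\pi(d)|+U^2|\pi(M\xi)|\bigr)$$
*for all $\sigma\in[\bar\sigma,\Gamma\bar\sigma]$ outside a set of relative measure at most $\vartheta$.*

*Proof.* Write $\sigma=\theta\bar\sigma$ and $a=q(\xi)/(2\bar\sigma)$. For some number $b$ independent of $\theta$,
$$\psi(\theta):=\theta^2\pi(F)=\bar\sigma^2\pi(d)\theta^4+b\theta^2(a-u\theta)+\pi(M\xi)(a-u\theta)^2.$$
Let $\psi_i$ be the coefficient of $\theta^i$. Then $\psi_4=\bar\sigma^2\pi(d)$ and $\psi_0=a^2\pi(M\xi)$. If $|a|<|u|$, then
$$u^2|\pi(M\xi)|\le|\psi_2|+|ba|\le|\psi_2|+|\psi_3|.$$
Hence $\sigma^2|\pi(d)|+U^2|\pi(M\xi)|=O(\max_i|\psi_i|)$.

If $\psi\ne0$, factor it as $\psi(\theta)=\psi_*\prod_i(\theta-\zeta_i)$ over $\mathbf C$. Its coefficients are at most $|\psi_*|\prod_i(1+|\zeta_i|)$ in modulus. If $\theta\in[1,\Gamma]$ is at distance at least $\epsilon$ from all roots, then
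$$1+|\zeta_i|\le\Bigl(1+\frac{1+\Gamma}{\epsilon}\Bigr)|\theta-\zeta_i|.$$
So $\max_i|\psi_i|=O(|\psi(\theta)|)$ outside a set of measure at most $8\epsilon$. Take $\epsilon=\vartheta(\Gamma-1)/8$. □

Put $q_j(v)=q(M^jv)$. Apply Lemma 5 to $q_j$ with $\vartheta=2^{-j-2}$ for each $j\ge0$, and to $v\mapsto\|Mv\|^2$ with $\vartheta=1/4$. These fractions sum to $3/4$. Hence at every step some admissible shift satisfies

$$|q_j(F)|\ge c_j\bigl(\sigma^2|q_j(d)|+U^2|q_{j+1}(\xi)|\bigr)\quad\text{for all }j\ge0, \tag{6.1}$$

$$\|MF\|^2\ge c\bigl(\sigma^2\|Md\|^2+U^2\|M^2\xi\|^2\bigr). \tag{6.2}$$

We call a run *adverse* if all its shifts are chosen in this way. Every rule has an adverse run from every starting point.

**Lemma 6.** *Suppose that $M$ is nonsingular on $T$ and $Md\ne0$. There is $c_*\in(0,\|Md\|/\|d\|)$ such that the following holds for all sufficiently small $\omega$. If step $k$ of an adverse run is $\omega$-small and $\|M\xi_k\|>c_*\|\xi_k\|$, then*

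$$\|M\xi_{k+1}\|>c_*\|\xi_{k+1}\|,\qquad R_{k+1}\asymp\|\xi_{k+1}\|\asymp E_k. \tag{6.3}$$

*Moreover, with positive constants $c_j'$ and $K_j$,*

$$\frac{|q_j(\xi_{k+1})|}{\|\xi_{k+1}\|^2}\ge c_j'\min\Bigl\{|q_j(d)|,\ \frac{|q_{j+1}(\xi_k)|}{\|\xi_k\|^2}\Bigr\}-K_j\omega\qquad(j\ge0). \tag{6.4}$$

*If step $k+1$ is also $\omega$-small, then*

$$|q(\xi_k)|=O\bigl(\|\xi_{k+2}\|+\omega\|\xi_k\|^2\bigr). \tag{6.5}$$

*Proof.* Put $E'=\sigma_k+U_k\|M\xi_k\|$. By (6.2) and the hypotheses, there are constants with $\|MF_k\|\ge c'E'$ and $\|F_k\|\le K'E'$. Choose
$$c_*<\min\{c'/(4K'),\ \|Md\|/\|d\|\}.$$
If $\|M\xi_k\|>c_*\|\xi_k\|$, then $E_k\asymp E'$. For small $\omega$, (5.3) gives $\|M\xi_{k+1}\|\ge c'E'/2$ and $\|\xi_{k+1}\|\le2K'E'$. Together with $\|\xi_{k+1}\|=O(R_{k+1})=O(E_k)$, this proves (6.3).

By (5.3), $q_j(\xi_{k+1})=q_j(F_k)+O(\omega E_k^2)$, with a constant depending on $j$. Now (6.4) follows from (6.1), (6.3) and the inequality $\sigma_k^2+U_k^2\|\xi_k\|^2\ge E_k^2/2$.

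For (6.5), start from (5.2):
$$|q(\xi_k)|\le2\sigma_k|u_{k+1}|+O\bigl(\omega\|\xi_k\|^2+\|\xi_k\|\|\xi_{k+1}\|\bigr).$$
Applying (6.3) to both steps gives
$$\sigma_k|u_{k+1}|=O(\|\xi_{k+1}\|\,|u_{k+1}|)=O(E_{k+1})=O(\|\xi_{k+2}\|)$$
and
$$\|\xi_{k+1}\|^2=O(\omega\sigma_{k+1})=O(\omega\|\xi_{k+2}\|).$$
It remains to use $\|\xi_k\|\|\xi_{k+1}\|\le\omega\|\xi_k\|^2+\|\xi_{k+1}\|^2/\omega$. □

The next theorem puts no restriction on the size of the shifts.

**Theorem 3.** *Assume (A1), (A4) and (A5). Suppose that $q$ is definite on $T$, that $Md\ne0$ and that $q(d)\ne0$. For every $\Gamma>1$ there are $\varepsilon,c>0$ and an open set $\Omega$, with $w^*$ in its closure, such that the following holds. For every parameter rule and every $w_0\in\Omega$, some admissible run satisfies*
$$\|\xi_{k+2}\|\ge c\|\xi_k\|^2>0\qquad\text{and}\qquad R_{k+2}\ge cR_k^2$$
*whenever $w_0,\dots,w_{k+2}$ exist and lie within distance $\varepsilon$ of $w^*$.*

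*In particular, no rule guarantees local convergence within this ball with r-order greater than $\sqrt2$.*

*Proof.* Take an adverse run. Since $q$ is definite on $T$, the map $M$ is nonsingular on $T$ and $|q_1(\xi)|\asymp\|M\xi\|^2$. Consider
$$\Omega=\bigl\{w:\ \|M\xi\|>c_*\|\xi\|,\ \ |q(\xi)|>\eta\|\xi\|^2,\ \ R<K_*\|\xi\|\bigr\}.$$
By (6.3) and (6.4) with $j=0$, we can fix $\eta$ small and $K_*$ large so that every adverse step from $\Omega$ that is $\omega$-small, with $\omega$ small enough, ends in $\Omega$. We may also arrange that $(x^*+td,y^*)\in\Omega$ for all small $t>0$.

We show that smallness of the step is automatic. Let $w\in\Omega$, and let both $w$ and $w^+$ lie within $\varepsilon$ of $w^*$. By (5.1), $\|\xi^+\|=O(\sigma+\varepsilon\|\xi\|)$. Then (5.2) gives
$$\eta\|\xi\|^2=O(\varepsilon\sigma+\varepsilon\|\xi\|^2).$$
For small $\varepsilon$ it follows that

$$R^2=O(\varepsilon\sigma). \tag{6.6}$$

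The step is thus $O(\varepsilon)$-small. By induction, the run stays in $\Omega$ as long as it stays in the ball.

Now (6.5) and $|q(\xi_k)|>\eta\|\xi_k\|^2$ give the first inequality of the theorem. The second follows because $R\asymp\|\xi\|$ on the part of $\Omega$ near $w^*$. Iterating either inequality bounds the r-order by $\sqrt2$. □

For the remaining theorem we replace definiteness by a generic condition.

**(A6)** The numbers $|\beta_1|,\dots,|\beta_{n_T}|$ are nonzero and distinct, and $q(M^jd)\ne0$ for all $j\ge0$.

To see that it is generic, add a term $\frac12(\xi^TQ'\xi)\nu$ to $g$. This changes $Q$ arbitrarily and leaves $A_*$, $y^*$, $H$ and $d$ unchanged. Condition (A6) asks that countably many polynomials in $Q$ do not vanish, and none of them is identically zero. Indeed, the $\beta_i$ can be prescribed freely. Also, since $d\notin T$, there is a positive definite $Q$ with $Md\ne0$, and for it all $q(M^jd)$ are positive.

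Hence (A6) holds for almost every symmetric $Q$. The same choice shows that the hypotheses of Theorem 3 hold on a nonempty open set of matrices $Q$.

**Theorem 4.** *Assume (A1) and (A4)–(A6). For every $\Gamma>1$ there are $\varepsilon>0$ and an open set $\Omega'$, with $w^*$ in its closure, such that the following holds. Every parameter rule has, from every $w_0\in\Omega'$, an admissible run with this property: if the run is infinite and*
$$\omega_k=\|w_k-w^*\|+R_k^2/\sigma_k$$
*stays below $\varepsilon$ and tends to zero, then $\{\|\xi_k\|\}$ and $\{R_k\}$ have r-order at most $\sqrt2$.*

*Proof.* Let $\Omega'=\{w:\|M\xi\|>c_*\|\xi\|\}$, and take an adverse run. Lemma 6 applies at every step, with $\omega$ tending to zero.

Write $M\xi_k/\|\xi_k\|=\sum_ia_iv_i$. By (6.3), $\sum_ia_i^2$ is bounded away from zero. For $j\ge1$,
$$q_j(\xi_k)/\|\xi_k\|^2=\sum_i\beta_i^{2j-1}a_i^2.$$
For any $n_T$ distinct values of $j$, the matrix $(\beta_i^{2j-1})$ is nonsingular. Indeed, up to a diagonal factor it is a generalized Vandermonde matrix in the distinct positive numbers $\beta_i^2$.

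Fix an integer $N$. It follows that there is $\eta_N>0$, independent of $k$, such that
$$|q_j(\xi_k)|\ge\eta_N\|\xi_k\|^2$$
for all but at most $n_T-1$ of the indices $j\in\{1,\dots,N\}$.

For such an index, apply (6.4) $j$ times and then use (6.5). For all large $k$, this gives
$$\|\xi_{k+j+2}\|\ge c_N\|\xi_{k+j}\|^2,$$
with $c_N>0$ independent of $k$. At every index we also have $\|\xi_i\|^2=O(\sigma_i)=O(\|\xi_{i+1}\|)$ by (6.3).

Put $b_i=-\log\|\xi_i\|$, so that $b_i\to\infty$. Then $b_{i+1}\le(2+o(1))b_i$, and hence $b_{i+2}\le(4+o(1))b_i$. Among any $N$ consecutive large indices, all but at most $n_T-1$ satisfy the stronger bound $b_{i+2}\le(2+o(1))b_i$. Multiplying these inequalities gives
$$b_kb_{k+1}\le2^{k(1+n_T/N)+o(k)}.$$
Since $b_{k+1}^2\le3b_kb_{k+1}$ for large $k$, we obtain
$$\limsup_k b_k^{1/k}\le2^{(1+n_T/N)/2}.$$
Let $N\to\infty$, and recall that $R_k\asymp\|\xi_k\|$ for $k\ge1$. □

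For $l=0$ and $p<2$, the runs of Theorem 1 that start close enough to $w^*$ satisfy the conditions on $\omega_k$, by Lemma 1 and (3.3). Rule (4.1) with $p=\sqrt2$ therefore attains the bounds of both Theorem 3 and Theorem 4.

## §7. Concluding remarks

A small problem covered by Theorems 2, 3 and 4 is

$$\text{minimize }-x_1+\tfrac12(x_2-x_1)^2\quad\text{subject to}\quad x_1=0,\quad\tfrac12x_2^2=0. \tag{7.1}$$

Here $x^*=0$, $y^*=(-1,0)$, $u=y_2$, $d=(1,1)$, $q(v)=v_2^2$ and $Mv=(0,v_2)$. It illustrates three points.

First, the regularity assumption in [17, Theorem 1] cannot be dropped. By (6.6), if $w\in\Omega$ and $\sigma\le\kappa R^2$, the next iterate lies outside a fixed ball about $w^*$, however close $w$ is to $w^*$.

Second, the obstruction comes from the equalities. If (7.1) is written as $g\ge0$ and $-g\ge0$, the Mangasarian–Fromovitz condition fails, but (2.2) is vacuous. The central multiplier gives equal weights to $\pm x_2^2/2$, so $H$ and $T$ are unchanged. Theorem 1(c) then gives q-quadratic convergence.

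Third, the tolerance $\Gamma>1$ in Section 6 is necessary. Fix $u\in(0,1/2)$ and a small $x_2>0$ in (7.1). Let $X$ be the positive root of
$$\frac{u(1-u)X}{1+uX}+x_2X=\frac{x_2^2}2,\qquad\text{and take}\qquad\sigma=\frac{(1-u)X}{1+uX}.$$
Substitution in (2.1) gives $x^+=((1-u)X,\,X)$ and $y^+=(-1-uX,\,u)$, with $X\asymp x_2^2$. Shifts tuned in this way freeze $u$ and give quadratic convergence to a KKT point. The lower bounds say that such a rate cannot be secured by prescribing only the magnitude of the shift.

The lower bounds have been proved for equality constrained problems of corank one, and for runs that stay near the central multiplier. This suffices to show that the order $\sqrt2$ in Theorem 1 is best possible in the worst case for such rules. We have not determined the generic optimal order for higher corank, or the optimal order of quasi-Newton variants.

## References

[1] P. Armand, J. Benoist, R. Omheni and V. Pateloup, Study of a primal-dual algorithm for equality constrained minimization, *Computational Optimization and Applications*, **59** (2014), 405–433.

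[2] S. Arreckx and D. Orban, A regularized factorization-free method for equality-constrained optimization, *SIAM J. on Optimization*, **28** (2018), 1613–1639.

[3] D. Fernández and M. Solodov, Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems, *Mathematical Programming*, **125** (2010), 47–73.

[4] A.V. Fiacco and G.P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, SIAM, Philadelphia, 1990.

[5] A. Forsgren and P.E. Gill, Primal-dual interior methods for nonconvex nonlinear programming, *SIAM J. on Optimization*, **8** (1998), 1132–1152.

[6] N.I.M. Gould, On the convergence of a sequential penalty function method for constrained minimization, *SIAM J. on Numerical Analysis*, **26** (1989), 107–128.

[7] W.W. Hager, Stabilized sequential quadratic programming, *Computational Optimization and Applications*, **12** (1999), 253–273.

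[8] A.F. Izmailov and M.V. Solodov, Stabilized SQP revisited, *Mathematical Programming*, **133** (2012), 93–120.

[9] A.F. Izmailov and M.V. Solodov, Critical Lagrange multipliers: what we currently know about them, how they spoil our lives, and what we can do about it, *TOP*, **23** (2015), 1–26.

[10] D. Ralph and S.J. Wright, Superlinear convergence of an interior-point method despite dependent constraints, *Mathematics of Operations Research*, **25** (2000), 179–194.

[11] G.W. Stewart, On scaled projections and pseudoinverses, *Linear Algebra and its Applications*, **112** (1989), 189–193.

[12] M.J. Todd, A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm, *Operations Research*, **38** (1990), 1006–1018.

[13] N.N. Tran, *Détection de la non-réalisabilité et stratégies de régularisation en optimisation non linéaire*, Ph.D. thesis, Université de Limoges, 2018.

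[14] L.N. Vicente and S.J. Wright, Local convergence of a primal-dual method for degenerate nonlinear programming, *Computational Optimization and Applications*, **22** (2002), 311–328.

[15] S.J. Wright, Superlinear convergence of a stabilized SQP method to a degenerate solution, *Computational Optimization and Applications*, **11** (1998), 253–275.

[16] Y. Wu, Y. Wang and Y. Hu, On primal superlinear convergence of stabilized sequential quadratic programming, arXiv:2611.36313, 2026.

[17] H. Yabe and H. Yamashita, Local convergence properties of primal-dual interior point methods based on the shifted barrier KKT conditions for nonlinear optimization, *SUT Journal of Mathematics*, **39** (2003), 85–104.

[18] H. Yamashita and H. Yabe, Quadratic convergence of a primal-dual interior point method for degenerate nonlinear optimization problems, *Computational Optimization and Applications*, **31** (2005), 123–143.
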